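# Conformal Meta-Analysis in One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conformal meta-analysis predicts the true effect $u$ of a new treatment from noisy estimates of past effects. Kaul and Gordon give two algorithms for this task. Their main theorem asserts that the recommended one, run at level $\alpha$ with noise correction $\eta>0$, misses $u$ with probability at most $\alpha/((1-\alpha)\operatorname{erfc}\sqrt{\eta/2})$. That statement cannot be proved as printed: we show that for every $\eta>0$ it is false for some $\alpha$. We prove instead the bound $2\alpha/\operatorname{erfc}\sqrt{\eta/2}$, for the same algorithm and under the same assumptions. This is what the original argument yields once an error is repaired, and the constant 2 cannot be lowered. After two short preliminary lemmas, the proof is the inequality $(s+t)^2\ge s^2+t^2$ for $s,t$ of the same sign. We also prove the guarantee for their other algorithm, at its full stated strength, by one application of Cauchy–Schwarz.

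## 1 Introduction

A meta-analysis combines randomized trials to anticipate how a treatment will work in new circumstances. Trial $i$ has features $X_i$ and a true effect $U_i$, but it reports only an estimate $Y_i\sim N(U_i,V_i)$ and the variance $V_i$. Trials are scarce, so it is attractive to supplement them with a prior learned from less reliable sources. Kaul and Gordon [2024], henceforth KG, proposed doing this through conformal prediction, so that a bad prior costs width but not coverage. Anyone relying on such an analysis should be able to check its coverage guarantee easily.

### 1.1 Conformal Prediction with Noise

Among exchangeable residuals, a designated one is rarely among the largest. This yields an interval for a new trial's estimate $y$, given its variance $v$. To predict $u$, KG's Algorithm 5 computes this interval as though $v$ were zero. KG Theorem 4 claims that the output satisfies

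$$
\mathbb P(u\notin[u_-,u_+])\le\frac{\alpha}{(1-\alpha)\operatorname{erfc}\sqrt{\eta/2}}. \tag{1}
$$

Their argument bounds the growth of the interval with $v$, shows that it usually contains a random window around $u$, and then removes the growth. The middle step has an error, which we locate in Section 6.

### 1.2 Our Contributions

We argue directly from the event of a miss. If $u$ is missed on one side, then a push of $\sqrt{\eta v}$ toward that side makes the test residual extreme. The test noise supplies this push independently, with a probability $p$ that does not depend on $v$. Hence $p\cdot\mathbb P(\text{miss})\le\alpha$.

This proves the corrected main theorem (Theorem 3) without the interval for $y$, its growth rate, or the random window. It replaces KG Lemmas 10–12. Similarly, one paragraph replaces KG Lemmas 4–9 in the analysis of their other algorithm (Theorem 2), and a few lines replace the block elimination behind KG Theorem 2. No result of KG is assumed.

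Our bound exceeds (1) by the factor $2(1-\alpha)$. Section 6 shows that a loss is unavoidable. It is not needed for any of the coverage proofs.

## 2 Preliminaries

We index the test trial by $0$ and the training trials by $1,\dots,n$.

**Predicting Effects.** *Let $(X_i,U_i,V_i)$, for $i=0,\dots,n$, be exchangeable, with $V_i\ge0$. Let $Y_i=U_i+\sqrt{V_i}Z_i$, where the $Z_i$ are standard normals, independent of each other and of the triples. Write $(x,u,v,y)=(X_0,U_0,V_0,Y_0)$. Fix a mean function $\mu$ and a positive-semidefinite kernel $\kappa$ with positive diagonal. Given $x$ and the training data $(X_i,Y_i,V_i)$, output an interval that probably contains $u$.*

**Predicting Trials.** *In the same model, given $v$ as well, output an interval that probably contains $y$.*

This is KG's model, except that we also permit zero variances. The diagonal of $\kappa$ must be positive for their normalized residuals to be defined. Throughout, $\alpha\in(0,1)$, $\eta\ge0$, $h^+=\max(h,0)$, and

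$$
\tau=\lceil(1-\alpha)(n+1)\rceil,\qquad p=\mathbb P(Z_0>\sqrt\eta)=\tfrac12\operatorname{erfc}\sqrt{\eta/2}.
$$

If $\tau>n$, all the algorithms return $\mathbb R$, so we assume $\tau\le n$.

## 3 Related Work

**Conformal meta-analysis.** The algorithms, the notion of idiocentricity, and the chi-square event in Section 5.1 are all due to KG. Our numbering and our corrections refer to their arXiv version. We have not checked the statements in the later proceedings version. We know of no other proof of their guarantees, and no earlier correction.

**Covering an unobserved center.** The closest earlier argument is that of Medarametla and Candès [2021, Theorem 6]. They show that an interval missing a response with probability $\alpha$ misses its conditional median with probability at most $2\alpha$. Their Theorem 3 shows this factor is sharp. Guille-Escuret and Ndiaye [2024, Proposition 2.3] give a similar transfer to noise-free outputs, and note that narrow misses can make such outputs harder to cover than noisy ones. Zheng et al. [2026] transfer coverage to general latent variables through e-values.

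The idea of an independent outward push belongs to this line of work, and goes back to Lévy's symmetrization inequalities. Our first counterexample likewise exploits narrow misses. The additional issue here is that the residuals depend on the unknown $v$, so for $\eta>0$ the reported interval has no coverage guarantee for $y$ to transfer.

**Conformal ridge regression.** The rank argument in Lemma 2 is the standard one [Vovk et al., 2005]. Burnaev and Vovk [2014] and Burnaev and Nazarov [2016] study full conformal prediction for ridge and kernel ridge regression, using the fact that the fitted errors are affine in the test label.

## 4 Fully-Conformal Ridge Regression

This section defines KG's interval $C(x,v)$ and proves the two lemmas we need. They immediately give the following result, which is KG Theorem 5. Its case $\eta=0$, $V=0$ is KG Theorem 1.

**Theorem 1** (Predicting Trials). *The interval $C(x,v)$ defined in Section 4.2 satisfies $\mathbb P(y\in C(x,v))\ge1-\alpha$.*

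### 4.1 Residuals and Idiocentricity

On all $n+1$ trials, let $M_i=\mu(X_i)$, $K_{ij}=\kappa(X_i,X_j)$ and $\lambda=\max_iK_{ii}$. Put

$$
P=(I+K/\lambda)^{-1},\qquad Q=I-P,\qquad W_{ij}=P_{ij}/\sqrt{\lambda Q_{ii}}.
$$

The matrix $Q$ is positive semidefinite and has the same null space as $K$, so $Q_{ii}>0$. The errors of kernel ridge regression are $P(Y-M)$. KG's normalized, noise-corrected residuals are

$$
R_i=\big(W(Y-M)\big)_i^2-\eta\sum_{j=0}^nW_{ij}^2V_j=(a_iy+b_i)^2-\eta(a_i^2v+d_i), \tag{2}
$$

where

$$
a_i=W_{i0},\qquad b_i=\sum_{j=1}^nW_{ij}Y_j-(WM)_i,\qquad d_i=\sum_{j=1}^nW_{ij}^2V_j.
$$

These coefficients depend only on $x$ and the training data.

**Lemma 1** (Idiocentricity). *$a_0>|a_i|$ for $i=1,\dots,n$.*

*Proof.* Since $P$ is positive definite, $a_0>0$. So we may assume $P_{i0}\ne0$. Then the coordinate vector $e_0$ is not an eigenvector of $P$, and Cauchy–Schwarz is strict in

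$$
1=\langle P^{1/2}e_0,P^{-1/2}e_0\rangle^2<P_{00}(1+K_{00}/\lambda)\le2P_{00}.
$$

Thus $Q_{00}<P_{00}$. Since $Q$ is positive semidefinite,

$$
\lambda a_i^2=Q_{i0}^2/Q_{ii}\le Q_{00}<P_{00}^2/Q_{00}=\lambda a_0^2.\qquad\square
$$

### 4.2 The Conformal Interval

For $i\ge1$, let $c_i=a_0^2-a_i^2$, which is positive by Lemma 1. Completing the square in (2) gives

$$
R_0-R_i=c_i\big[(y-G_i)^2-h_i-\eta v\big], \tag{3}
$$

where

$$
G_i=\frac{a_ib_i-a_0b_0}{c_i},\qquad h_i=\frac{(a_ib_0-a_0b_i)^2}{c_i^2}+\frac{\eta(d_0-d_i)}{c_i}.
$$

**Definition 1.** *The upper endpoint of $C(x,v)$ is the $\tau$-th smallest of the $n$ numbers $G_i+\sqrt{(h_i+\eta v)^+}$. Its lower endpoint is the $\tau$-th largest of the $n$ numbers $G_i-\sqrt{(h_i+\eta v)^+}$.*

This is the output of KG's Algorithm 4. Their $G_i$ is ours, and their $H_i$ is $\sqrt{(h_i+\eta v)^+}$.

**Lemma 2** (Extremes Are Rare). *Let $\mathsf{extreme}$ be the event that $(y-G_i)^2>h_i+\eta v$ for at least $\tau$ indices $i\ge1$. Then $\mathbb P(\mathsf{extreme})\le\alpha$.*

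*Proof.* By (3), the event says that $R_0$ strictly exceeds at least $\tau$ other residuals. At most $n+1-\tau$ residuals can do so, since each must exceed the $\tau$-th smallest. Permuting the trials permutes the residuals (2), so they are exchangeable. The probability is therefore at most $(n+1-\tau)/(n+1)\le\alpha$. $\square$

Theorem 1 follows, because $y\notin C(x,v)$ implies $\mathsf{extreme}$.

## 5 Conformal Meta-Analysis Guarantees

We now turn to the two algorithms for predicting $u$, which are defined in the subsections below. The first result is KG Theorem 3, unchanged. The second is the corrected form of KG Theorem 4.

**Theorem 2** (Predicting Clean Effects). *For $\delta\in(0,1)$, the output of KG's Algorithm 3 contains $u$ with probability at least $(1-\alpha)(1-\delta)$.*

**Theorem 3** (Predicting Effects). *For $\eta\ge0$, the output $[u_-,u_+]=C(x,0)$ of KG's Algorithm 5 satisfies*

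$$
\mathbb P(u\in[u_-,u_+])\ge1-\frac{2\alpha}{\operatorname{erfc}\sqrt{\eta/2}}.
$$

The claim (1) is vacuous for $\alpha\ge\frac12$. For $\alpha<\frac12$, Theorem 3 delivers exactly the confidence promised by (1) if the algorithm is run at level $\alpha/(2(1-\alpha))$ in place of $\alpha$.

### 5.1 Predicting Clean Effects

Set $\eta=0$, and let $J(T)$ be the interval of Definition 1 computed from training labels $T\in\mathbb R^n$. In this subsection, $Y$ and $U$ denote the training coordinates only. By (2) and (3), the numbers $G_i\pm\sqrt{h_i}$ are the roots of $(a_0y+b_0)^2=(a_iy+b_i)^2$. In some order, these are $-(b_0\pm b_i)/(a_0\pm a_i)$. They are affine in $T$, with gradients $-g^{i,\pm}$, where

$$
g^{i,\pm}_j=\frac{W_{0j}\pm W_{ij}}{a_0\pm a_i}\qquad(j=1,\dots,n).
$$

These vectors are the rows of the matrix in KG's equation (10), which we take as the specification of their Algorithm 3. Let $\rho$ be the $1-\delta$ quantile of $\chi^2_n$. The algorithm extends both ends of $J(Y)$ by

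$$
\omega=\max_{i,\pm}\Big(\rho\sum_{j=1}^n(g_j^{i,\pm})^2V_j\Big)^{1/2}.
$$

*Proof of Theorem 2.* Suppose $\sum_{j=1}^nZ_j^2\le\rho$. Replacing $U$ by $Y$ moves each root by $|\sum_jg_j^{i,\pm}\sqrt{V_j}Z_j|$, which is at most $\omega$ by Cauchy–Schwarz. Minima, maxima and order statistics then move by at most $\omega$ too, so the output contains $J(U)$. The supposed event has probability $1-\delta$. It is independent of the event $u\in J(U)$, which involves no $Z_j$ and has probability at least $1-\alpha$ by Theorem 1 with zero variances. $\square$

### 5.2 Predicting Effects

*Proof of Theorem 3.* Suppose $u>u_+$ and $Z_0>\sqrt\eta$. At least $\tau$ indices satisfy $u-G_i>\sqrt{h_i^+}$, and for each of them

$$
(y-G_i)^2=\big((u-G_i)+\sqrt v\,Z_0\big)^2\ge(u-G_i)^2+vZ_0^2>h_i+\eta v.
$$

So $\mathsf{extreme}$ occurs. By the same inequality, it occurs on the disjoint event where $u<u_-$ and $Z_0<-\sqrt\eta$. Since $Z_0$ is independent of $(u,u_-,u_+)$, Lemma 2 gives

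$$
p\,\mathbb P(u>u_+)+p\,\mathbb P(u<u_-)\le\alpha.\qquad\square
$$

## 6 Counterexamples

The error behind (1) is in the proof of KG Lemma 11. In their notation, it equates $\mathbb P(y\in C\mid w\not\subseteq C)$ with $\frac12\mathbb P(\mathsf{gray})$. The correct value is $\frac12\mathbb P(\mathsf{gray}\mid w\not\subseteq C)$. After this repair, the lemma gives $1-2\alpha$ rather than $(1-2\alpha)/(1-\alpha)$, and the rest of their argument leads to the bound of Theorem 3.

The following examples show that no other argument could establish (1). Both use $\mu=0$.

### 6.1 The Constant Two Is Necessary

**Proposition 1** (Narrow Misses). *Let $\eta\ge0$ and $0<\beta<2\alpha\le1$. There is an i.i.d. model with positive variances in which $\liminf_{n\to\infty}\mathbb P(u\notin C(x,0))\ge\beta$.*

*Proof.* Take $X_i$ uniform on $[0,1]$, $\kappa(x,x')=\mathbf 1(x=x')$, $U_i\sim\mathrm{Bernoulli}(\beta)$ and $V_i=\sigma^2$. Almost surely $K=I$, which gives $G_i=0$ and $h_i=Y_i^2-\eta\sigma^2$.

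As $\sigma\to0$, the probability of $h_i\ge1$ tends to $\frac12$ given $U_i=1$, and to $0$ given $U_i=0$. Since $\beta/2<\alpha$, we can fix $\sigma>0$ with $\mathbb P(h_i\ge1)<\alpha$. By the law of large numbers, with probability tending to one, at least $\tau$ of the $h_i$ are below $1$. Then $u_+<1$, so the interval misses whenever $u=1$. $\square$

For instance, at $\alpha=0.05$ and $\eta=0.01$, (1) promises coverage above 94%. The actual coverage can approach 90%, and Theorem 3 guarantees more than 89%. Letting $\eta\to0$ shows that the 2 in Theorem 3 cannot be replaced by a smaller constant. At $\eta=0$, the setting of most of KG's simulations, the bound $1-2\alpha$ is sharp.

### 6.2 No Level of Noise Correction Restores the Claim

**Proposition 2** (Mirrored Trials). *Let $\eta>0$, $n=2m-1$ and $\alpha=1/(2m)$ for an integer $m\ge1$. Over exchangeable models with positive variances and positive-definite $K$,*

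$$
\sup\mathbb P(u\notin C(x,0))\ge\frac{\alpha}{2p}(1+p)\big(1-(1-2p)^m\big).
$$

The right side of (1) is $\alpha/(2p(1-\alpha))$. So for every $\eta>0$, (1) fails once $m$ is large. At $\eta=1$ it already fails for $\alpha=0.05$ and $n=19$, where it allows less than $0.166$ but the supremum exceeds $0.178$.

*Proof.* **A criterion for missing.** Here $\tau=n$. Evaluate (2) at $(y,v)=(u,0)$, and write $f_i=a_iu+b_i$. Suppose that $f_0\ne0$ and that, for every $i\ge1$,

$$
R_0>R_i,\qquad\text{and either } a_i=0 \text{ or } |f_i|\le|f_0|. \tag{4}
$$

Since $c_i(u-G_i)=a_0f_0-a_if_i$, Lemma 1 shows that every $u-G_i$ is nonzero with the sign of $f_0$. By (3), $(u-G_i)^2>h_i$. Hence $u\notin C(x,0)$.

**The model.** Fix $\theta,\varepsilon\in(0,1)$ and $0<t<2\sqrt\eta$. The trials are a uniformly random ordering of $2m$ fixed triples, grouped into $m$ pairs of a *leader* and a *follower*. The kernel is block diagonal, with block $\begin{pmatrix}1&\theta\\\theta&\theta^2\end{pmatrix}$ on each pair. Thus $\lambda=1$, and $W$ is block diagonal with invertible blocks

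$$
\frac1{\sqrt{2+\theta^2}}\begin{pmatrix}1+\theta^2&-\theta\\-1&2/\theta\end{pmatrix}.
$$

Put $\gamma=1/(1+\theta^2)$. In pair $k$, choose the effects so that $WU$ equals $\varepsilon^k(t,0)$. Give the leader variance $\varepsilon^{2k}\gamma^2(2+\theta^2)$ and the follower variance zero. If $\zeta_k$ is the leader's standard normal noise, then on this pair

$$
WY=\varepsilon^k(t+\zeta_k,\,-\gamma\zeta_k),\qquad R=\varepsilon^{2k}\big((t+\zeta_k)^2-\eta,\ \gamma^2(\zeta_k^2-\eta)\big).
$$

Call the pair *quiet* if both residuals are negative. The pairs are quiet independently, each with probability $q=\mathbb P(|\zeta_1|<\sqrt\eta,\ |t+\zeta_1|<\sqrt\eta)$.

**Counting misses.** Fix the $\zeta_k$. Suppose the test trial is in pair $\ell$ and all pairs $k<\ell$ are quiet. Trials outside pair $\ell$ have $a_i=0$, and their residuals are negative or $O(\varepsilon^{2\ell+2})$. They therefore satisfy (4) for small $\varepsilon$, provided $R_0$ is a fixed positive multiple of $\varepsilon^{2\ell}$. It remains to check this proviso and the test trial's partner.

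- If the test trial is the leader, setting $(y,v)=(u,0)$ removes its pair's noise. Then $f_0=\varepsilon^\ell t$ and $R_0=\varepsilon^{2\ell}t^2$, while the partner has $f_i=R_i=0$. So (4) holds.
- If the test trial is the follower, setting $(y,v)=(u,0)$ changes nothing. Then $R_0>0$ and (4) holds whenever $|\zeta_\ell|>\sqrt\eta$ and $|t+\zeta_\ell|<\gamma|\zeta_\ell|$. Let $p'$ be the probability of this event.

Each triple is the test trial with probability $\alpha$. By Fatou's lemma,

$$
\liminf_{\varepsilon\to0}\mathbb P(u\notin C(x,0))\ge\alpha(1+p')\sum_{\ell=1}^mq^{\ell-1}.
$$

As $\theta\to0$, we have $p'\to\mathbb P(|\zeta_1|>\sqrt\eta,\ \zeta_1<-t/2)=p$. Then, as $t\to0$, we have $q\to1-2p$. Summing the geometric series gives the stated bound.

**Removing degeneracy.** For a fixed ordering and fixed $Z$, the endpoints are continuous in $(K,V)$ by Lemma 1, and a miss is a strict inequality. Add a small positive constant to every variance and to the diagonal of $K$. By Fatou's lemma again, this loses arbitrarily little miss probability. $\square$

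## 7 Conclusion

Each guarantee of conformal meta-analysis combines the usual rank bound with one independent event. For clean effects, the event is that the training noise is small. For general effects, it is that the test noise points outward. KG's recommended algorithm remains valid, but it must be run at roughly half the level they indicate. With $\eta=0$, a guarantee of 95% requires $\alpha=0.025$, and a bounded interval then needs at least 39 trials. Theorem 3 is sharp at $\eta=0$. We have not determined the exact worst-case coverage at a fixed $\eta>0$.
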